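# Relay Libraries for Transfer with Successor Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized policy improvement (GPI) solves a new task by consulting the successor features of a library of policies. Each stored vector predicts the outcome of following one policy forever. We ask what this convention costs, and compare it with *relay libraries*, in which a stored policy may hand control to another. With $d$ features, $O(\varepsilon^{-(d-1)/2})$ vectors per state-action pair then make GPI $\varepsilon$-optimal for every task from every state. The bound is independent of the horizon and of the number of states, and no table of vectors does better in the worst case. An ordinary library can need $\Omega(\varepsilon^{-(d-1)})$ policies, however they are chosen. For nonnegative features and weights the gap is unbounded. The same relay library earns a $1-O(\varepsilon)$ fraction of the optimal value everywhere, while no ordinary library of bounded size guarantees more than $1/d$.

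## 1 Introduction

An agent that faces many tasks in one environment can prepare for them by storing skills. Barreto et al. [1] made this idea precise for rewards that are linear in $d$ features. The agent stores the *successor features* (SFs) of several policies, uses them to evaluate each policy on a new task, and acts greedily on the best of these evaluations. If the stored policies solve a fine enough cover of the task space, this rule is nearly optimal for all tasks. The cover has order $\varepsilon^{-(d-1)}$ elements, each of which is stored at every state and consulted at every decision.

Much of this storage looks redundant. The SFs attainable from one state form a convex set, and order $\varepsilon^{-(d-1)/2}$ points suffice to approximate such a set [2, 3]. There are two obstacles to realizing this saving. Different states need different policies. And if each state discards the vectors it does not need, the remaining predictions may rely on behavior that later states have discarded, so errors can accumulate over the horizon.

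We show that the first obstacle cannot be overcome by choosing better policies: the cover proposed in [1] has the optimal size among all libraries of stationary policies. We then show that both obstacles disappear if a stored policy may stop and let another finish. A new policy is stored only where its predecessors are inadequate, and it hands over control when it leaves that region. With a suitable order of training tasks, each state ends up with a number of vectors that is optimal up to a constant in the worst case. The rule for selecting actions is unchanged.

## 2 Background and problem formulation

An *environment* consists of finite state and action sets $\mathcal S,\mathcal A$, dynamics $p$, a discount factor $\gamma\in[0,1)$, and an expected feature vector $\phi(x)\in\mathbb R^d$ for each pair $x=(s,a)$. A *task* $w\in\mathbb R^d$ has reward $\phi(x)\cdot w$. The SFs of a policy $\pi$ are
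$$\psi^\pi(x)=\mathbb E^\pi\Big[\sum_{t\ge0}\gamma^t\phi(X_t)\,\Big|\,X_0=x\Big],$$
so that $Q^\pi_w(x)=\psi^\pi(x)\cdot w$. We write $Q^*_w$ for the optimal value function and $\pi^*_w$ for a deterministic optimal policy. Throughout, $d\ge2$, and $C,c$ denote positive constants that depend only on $d$ and may change between occurrences.

A *table* $\Psi$ assigns a finite nonempty set $\Psi(x)\subset\mathbb R^d$ to each pair. Its *width* is $\max_x|\Psi(x)|$. A *GPI policy* for $w$ is any $\pi$ with
$$\pi(s)\in\operatorname*{argmax}_a\max_{\psi\in\Psi(s,a)}\psi\cdot w. \tag{1}$$
The tables of [1] have the form $\Psi(x)=\{\psi^{\pi_1}(x),\dots,\psi^{\pi_n}(x)\}$. We call these *stationary libraries* and allow the $\pi_j$ to be arbitrary stationary policies, possibly randomized. Any table of width $n$ fits the same budget as such a library: $n$ vectors per pair and $n|\mathcal A|$ inner products per decision.

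We use two criteria. Each must hold at every pair and for every way of breaking ties in (1).

- If $\|\phi\|_\infty\le1$, a table is **$\varepsilon$-accurate** when $Q^*_w-Q^\pi_w\le\varepsilon\|w\|_1/(1-\gamma)$ for all $w$.
- If $\phi\ge0$, a table is **$\alpha$-competitive** when $Q^\pi_w\ge\alpha Q^*_w$ for all $w\ge0$.

The second criterion remains informative when rewards are sparse or distant and values are far below $1/(1-\gamma)$.

Theorem 2 of [1] states that a library of optimal policies for $w_1,\dots,w_n$ loses at most $2\max_x\|\phi(x)\|_2\min_j\|w-w_j\|_2/(1-\gamma)$ on task $w$. Covering the unit sphere therefore gives an $\varepsilon$-accurate library of $C\varepsilon^{-(d-1)}$ policies. Our question is how far this number can be reduced, with and without the restriction to stationary libraries.

## 3 Relay libraries

In the Bellman equation for $\psi^\pi$, the same policy appears on both sides. We drop this requirement.

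**Definition.** A table $\Psi$ is a *relay library* if every $\psi\in\Psi(x)$ can be written as
$$\psi=\phi(x)+\gamma\sum_{s'}p(s'|x)\,\psi_{s'}\qquad\text{with }\psi_{s'}\in\bigcup_{a'}\Psi(s',a'). \tag{2}$$

Each entry is then the SF vector of a policy that remembers which entry it is following. The agent never has to execute these policies or store the links in (2), because the usual guarantee for GPI survives.

**Lemma 1.** *For a relay library, every GPI policy for $w$ satisfies $Q^\pi_w(x)\ge\max_{\psi\in\Psi(x)}\psi\cdot w$ at every pair.*

To treat both criteria together, we measure errors against what is at stake at each pair. Define
$$U_i(x)=\max_\pi\mathbb E^\pi\Big[\sum_{t\ge0}\gamma^t|\phi_i(X_t)|\,\Big|\,X_0=x\Big],\qquad Z_w(x)=\sum_i|w_i|\,U_i(x).$$
If $\|\phi\|_\infty\le1$, then $Z_w\le\|w\|_1/(1-\gamma)$. If $\phi,w\ge0$, then $w_iU_i\le Q^*_w$ for each $i$, so $Z_w\le dQ^*_w$.

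A vector $\psi$ *serves $w$ within $b$* at $x$ if
$$\psi\cdot w\ge Q^*_w(x)-bZ_w(x).$$
A task is served at $x$ if some vector in $\Psi(x)$ serves it. Starting from empty sets, we build a library by repeating the following operation.

**Step $(w,b)$.** Let $D$ be the set of pairs at which $w$ is not yet served within $b$. For $x\notin D$, let $\chi(x)\in\Psi(x)$ be a vector that serves it. For $x\in D$, define $\chi(x)$ by the linear system
$$\chi(x)=\phi(x)+\gamma\sum_{s'}p(s'|x)\,\chi(s',\pi^*_w(s')), \tag{3}$$
and add $\chi(x)$ to $\Psi(x)$.

The new policy follows $\pi^*_w$ inside $D$ and hands over when it leaves. Nothing is stored outside $D$.

**Lemma 2.** *After step $(w,b)$, the table is a relay library and $w$ is served within $b$ at every pair.*

The tolerance is paid once, however many hand-overs follow. This keeps the horizon out of our bounds.

## 4 Transfer via relay libraries

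A *curriculum* is a finite sequence of steps. We first show that a suitable curriculum produces a library of optimal width, and then that stationary libraries cannot match it.

### 4.1 The optimal width

**Theorem 1.** *For every environment and $\varepsilon\in(0,1]$, some curriculum produces a relay library of width at most $C\varepsilon^{-(d-1)/2}$ whose GPI policies satisfy*
$$Q^*_w(x)-Q^\pi_w(x)\le\varepsilon Z_w(x)\qquad\text{for all }w\in\mathbb R^d\text{ and all }x. \tag{4}$$
*In particular, the library is $\varepsilon$-accurate if $\|\phi\|_\infty\le1$, and $(1-d\varepsilon)$-competitive if $\phi\ge0$.*

For comparison, suppose each pair approximates its set of attainable SFs separately, using [2, 3]. The standard bound for acting greedily on approximate values, as in Theorem 1 of [1], multiplies the error by $2/(1-\gamma)$. This route to $\varepsilon$-accuracy gives width $C(\varepsilon(1-\gamma))^{-(d-1)/2}$, which saves nothing over the cover once the horizon $1/(1-\gamma)$ exceeds $1/\varepsilon$. Theorem 1 obtains the full saving at every horizon.

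The difficulty is that a stored vector may only just serve its own task, so it need not serve any nearby task. We let the tolerance grow slowly while the training tasks become denser. A task can then cause an addition at $x$ only if $w\mapsto Q^*_w(x)$ bends sharply near it, and convexity limits how often this happens.

The width cannot be improved, even by vectors that are not the SFs of any policy.

**Theorem 2.** *For every $\gamma\in[1/2,1)$ and $\varepsilon\in(0,1]$, there is a two-action environment with features in $[0,1]^d$ in which every table that is $\varepsilon$-accurate or $(1-\varepsilon)$-competitive has width at least $c\varepsilon^{-(d-1)/2}$.*

### 4.2 The cost of stationary libraries

**Theorem 3.** *Let $\gamma\in[1/2,1)$.*

*(i) For every $\varepsilon\in(0,1]$, there is a two-action environment in which every $\varepsilon$-accurate stationary library has at least $c\varepsilon^{-(d-1)}$ policies.*

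*(ii) Every environment with $\phi\ge0$ has a $1/d$-competitive stationary library of $d$ policies. For every $\alpha\in(1/d,1)$, there are $\beta>0$ and arbitrarily large environments with $d$ actions and $\phi\ge0$ in which every $\alpha$-competitive stationary library has at least $|\mathcal S|^\beta$ policies. One can take $\beta\to1$ as $\alpha\to1$.*

With a budget of $n$ vectors per pair, the best worst-case accuracy is thus of order $n^{-1/(d-1)}$ for stationary libraries and $n^{-2/(d-1)}$ for relay libraries. The contrast in part (ii) is already visible with two features. Two stationary policies guarantee 50% of the optimal value, and no fixed number guarantees 51%. A relay library of fixed width guarantees 99%.

Intuitively, choosing a stationary policy sends a single index to all future states. They do not know where the agent started, so the index may have to describe the task in full. In a relay library the index is translated at each transition, and each state receives only the distinctions that matter there.

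## 5 Related work

The closest work maintains a set of SF vectors at each state. Convex hull value iteration [4] computes these sets exactly. Brantley et al. [5] generalize them and approximate them by retaining extreme points in fixed directions. Mandow et al. [6] round the vectors and obtain a size bound that grows with the number of backups. Condition (2) itself is not new: it is the single-agent form of self-generation [7]. Lemma 1 uses the argument of [1], which Thakoor et al. [8] extended to suffix-closed families of switching policies. Our contributions are the optimal width, the curriculum that attains it, and the separation from stationary libraries.

Adding a policy only when the existing ones are inadequate goes back to Mehta et al. [9] and to the policy caches of Nemecek and Parr [10]. We make that decision separately at each pair, and treat the new policy as an option [11] that ends where it is no longer needed. Alegre et al. construct stationary libraries that are exactly optimal from an initial distribution [12], and smaller ones that rely on a learned meta-policy [13]. A meta-policy stores additional information about states and tasks, so it falls outside rule (1). Approximate convex Pareto sets [14] correspond to a single starting point.

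Our counting argument draws on the use of polar volumes in polytope approximation [15]. Its point sets are built from VC sampling bounds [16], in the manner used for Danzer sets [17]. The proof of Theorem 3 adapts the idea behind one-way communication lower bounds for comparing two numbers [18].

## 6 Conclusion

Requiring stored policies to run forever squares the size of the library needed for uniform accuracy, and it limits bounded libraries to a $1/d$ share of the optimal value. Hand-overs remove both costs without changing how the agent acts.

The saving concerns memory and decision time. Our curriculum assumes exact planning and still solves at least order $\varepsilon^{-(d-1)}$ tasks. The constants grow rapidly with $d$, and we have not tested the construction with function approximation.

---

# Supplementary Material

## A Proofs of theoretical results

### A.1 Basic properties

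**Proof of Lemma 1.** Let $\underline Q(x)=\max_{\psi\in\Psi(x)}\psi\cdot w$. By (2) and (1),
$$\underline Q(x)\le\phi(x)\cdot w+\gamma\sum_{s'}p(s'|x)\max_{a'}\underline Q(s',a')=(T^\pi\underline Q)(x),$$
where $T^\pi$ is the Bellman operator of $\pi$. Iterating this monotone contraction gives $\underline Q\le Q^\pi_w$. ∎

**Proof of Lemma 2.** System (3) has a unique solution because $\gamma<1$. After the step, $\chi(x)\in\Psi(x)$ for every $x$, so the new vectors satisfy (2). The old ones still do.

Let $\delta=\chi\cdot w-Q^*_w+bZ_w$, which is nonnegative outside $D$. The Bellman equations for the $U_i$ give $Z_w(x)\ge\gamma\sum_{s'}p(s'|x)Z_w(s',\pi^*_w(s'))$. Hence, for $x\in D$,
$$\delta(x)\ge\gamma\sum_{s'}p(s'|x)\,\delta(s',\pi^*_w(s'))\ge\gamma\min\delta .$$
So the minimum of $\delta$ cannot be negative. ∎

### A.2 The upper bound

Fix a pair $x$, and write $f(w)=Q^*_w(x)$ and $U=U(x)$. We use only three facts.

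- The function $f$ is a maximum of finitely many linear functions whose $i$th coefficients lie in $[-U_i,U_i]$.
- By Lemma 1, every stored vector is *admissible*, meaning $\psi\cdot v\le f(v)$ for all $v$. In particular, $|\psi_i|\le U_i$.
- Step $(w,b)$ adds nothing if $w$ is served within $b$. Otherwise, by Lemma 2, it adds one vector that serves $w$ within $b$.

Being served is invariant under positive scaling of the task, and it persists as vectors are added or the tolerance increases. We write $\Delta_yf(w)=f(w+y)+f(w-y)-2f(w)$.

Lemmas 3–6 concern a *normalized instance*. It has coordinates $0,\dots,k$ with $1\le k<d$, and $\max_iU_i=1$. Put $\sigma=\min_iU_i$ and $B=\{1\}\times[1,5]^k$. On $B$ we have $Z_w=U\cdot w\ge1$.

**Lemma 3.** *Let $w\in B$, $\|y\|_\infty\le5$, $0<\rho\le1/2$ and $w+\rho y\ge0$. An admissible $\psi$ that serves $w+\rho y$ within $b$ serves $w$ within $b+C\rho\,(b+\Delta_yf(w))$.*

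*Proof.* The function $g(t)=f(w+ty)-(\psi+bU)\cdot(w+ty)$ is convex, and $g(\rho)\le0$. Admissibility gives $g(1)\ge-10db$. By convexity,
$$\frac{g(\rho)-g(0)}{\rho}\ge g(0)-g(-1)=g(1)-g(0)-\Delta_yf(w).$$
Thus $(1-\rho)g(0)\le\rho\,(10db+\Delta_yf(w))$, and the claim follows from $U\cdot w\ge1$. ∎

**Lemma 4.** *For each integer $\ell\ge1$ there is a $\mathbb Z^k$-periodic set $P_\ell\subset\mathbb R^k$, with $2^\ell$ points per unit cube, such that every ellipsoid $E$ of diameter at most $16k$ satisfies*
$$\tfrac12\,2^\ell\operatorname{vol}E-C\ell\;\le\;|P_\ell\cap E|\;\le\;\tfrac32\,2^\ell\operatorname{vol}E+C\ell .$$

*Proof.* We use the relative approximation theorem [16]. For a class of sets of finite VC dimension, a sample $P$ of $n\ge2$ independent points from a distribution $\mu$ satisfies, with positive probability,
$$\big||P\cap E|-n\mu(E)\big|\le\tfrac12n\mu(E)+C'\log n$$
for all $E$ in the class, where $C'$ depends only on the VC dimension. Apply this to ellipsoids, with $n=2^\ell$ and $\mu$ uniform on $[0,1)^k$. Extend $P$ periodically and sum over the at most $C$ unit cubes that $E$ meets. ∎

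The next lemma attaches to each task an ellipsoid on which $f$ is nearly affine, and shows that small ellipsoids are rare.

**Lemma 5.** *Let $0<\varepsilon\le1$. There are origin-centered ellipsoids $Y(\theta)\subset\mathbb R^k$, for $\theta\in[1,5]^k$, such that:*

*(a) $\Delta_{(0,y)}f(1,\theta)+\|y\|_2^2\le\varepsilon$ for all $y\in Y(\theta)$.*

*(b) $\operatorname{vol}Y(\theta)\ge c\varepsilon^k$.*

*(c) If $T\subset[1,5]^k$ is finite, and every $\theta\in T$ has $\operatorname{vol}Y(\theta)\le v$ and $|T\cap(\theta+8kY(\theta))|\le K$, then $|T|\le CKv/\varepsilon^k$.*

*Proof.* Let $F(\theta)=f(1,\theta)+\|\theta\|_2^2/2$, and consider its $\varepsilon$-subdifferential
$$G(\theta)=\{u:\ F(\theta')\ge F(\theta)+u\cdot(\theta'-\theta)-\varepsilon\ \text{ for all }\theta'\in\mathbb R^k\}.$$
This set is closed and convex. By strong convexity of $F$, it contains a ball of radius $\sqrt\varepsilon$ around any subgradient at $\theta$. Testing $\theta'=\theta+u/\|u\|_2$ shows that it lies in the ball of radius $C$ about the origin.

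John's theorem gives a point $z$ and an origin-centered ellipsoid $E$, both depending on $\theta$, with $z+E\subset G(\theta)\subset z+kE$. Set $Y(\theta)=\frac{\varepsilon}{2k}E^\circ$, where $E^\circ$ is the polar ellipsoid. Then $\operatorname{vol}Y(\theta)\operatorname{vol}E=c\varepsilon^k$, which proves (b).

For (a), take $0\ne y\in Y(\theta)$ and put $q_\pm(t)=(F(\theta\pm ty)-F(\theta))/t$. These functions are nondecreasing, and $q_+(t)+q_-(t')\ge0$ for all $t,t'>0$. The support function of the $\varepsilon$-subdifferential is [19, §23]
$$\max_{u\in G(\theta)}\pm u\cdot y=\inf_{t>0}\big(q_\pm(t)+\varepsilon/t\big).$$
Since $F$ grows quadratically, the infima are attained at some $t_\pm$. The values of $u\cdot y$ on $z+kE$ span an interval of length at most $\varepsilon$, so
$$q_+(t_+)+q_-(t_-)+\varepsilon/t_++\varepsilon/t_-\le\varepsilon .$$
It follows that $t_\pm\ge1$. Hence $\Delta_yF(\theta)=q_+(1)+q_-(1)\le\varepsilon$, which is (a).

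For (c), assign to each $\theta\in T$ the set $\Gamma(\theta)=z+E/2$. It has volume at least $c\varepsilon^k/v$ and lies in the ball of radius $C$. Suppose $u\in\Gamma(\theta)\cap\Gamma(\theta')$, and let $E$ be the ellipsoid of $\theta$. For every $e\in E/2$ we have $u+e\in G(\theta)$ and $u\in G(\theta')$. Adding the two defining inequalities gives $e\cdot(\theta'-\theta)\le2\varepsilon$. Thus $\theta'-\theta\in4\varepsilon E^\circ=8kY(\theta)$. No point therefore lies in more than $K$ of the sets $\Gamma(\theta)$, and comparing volumes proves (c). ∎

**Lemma 6.** *For $0<\varepsilon\le1$ there is a curriculum, with tasks in $B$ and tolerances in $[\varepsilon,C\varepsilon]$, that has the following effect on every normalized instance and every initial set of admissible vectors. It adds at most $C\varepsilon^{-k/2}\max(\sigma,\varepsilon)^c$ vectors, after which all of $\{1\}\times[2,4]^k$ is served within $C\varepsilon$.*

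*Proof.* Increasing $\varepsilon$ by a factor of at most four, assume $\varepsilon=h^2$ with $1/h$ an integer. Put $N=h^{-k}$ and partition $B$ into $4^kN$ cubical *cells* of side $h$.

Let $M\ge0$ be the largest integer with $2^{(k+1)M}h\le1$. The curriculum has *coarse stages* $n=M,M-1,\dots,1$, followed by *fine stages* $\ell=1,\dots,L$. All tasks in a stage share one tolerance, which starts at $\varepsilon$. It is multiplied by $1+\kappa2^{-n/2}$ after coarse stage $n$, and by $1+\kappa\rho_\ell$ after fine stage $\ell$. Here $\rho_\ell=1/\ell-1/(\ell+1)$, and $\kappa$ is a large constant determined by Lemma 3. The product of these factors is at most $C$.

*The coarse stages.* In stage $n$, do the following for each $i\in\{0,\dots,k\}$. Fix some $j\ne i$, and set $t_i=2^{(k+1)n}h$ and $t_r=h$ for $r\ne i$. Classify the tasks $w\in B$ by the integers
$$\big\lfloor 2^nw_r/(t_rw_j)\big\rfloor,\qquad r\ne j,$$
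and include one task from each nonempty class.

The ratios $w_r/w_j$ are bounded on $B$, so the stage has at most $C\prod_{r\ne j}(2^n/t_r)=C2^{-n}N$ tasks. The ratios vary by at most $Ch$ on a cell, so each cell contains at most $C2^{kn}$ of these tasks. If $u$ represents the class of $w$, then
$$(w_j/u_j)\,u=w+2^{-n}y\qquad\text{with }|y_r|\le5t_r\le5\text{ for all }r. \tag{5}$$

Let $m\ge0$ be the largest integer with $4^{(k+1)m}\max(\sigma,\varepsilon)\le1$. Then $m\le M$ and $2^{-m}\le2\max(\sigma,\varepsilon)^{1/(2k+2)}$. It suffices to bound the number of additions by $C2^{-cm}N$.

*Stage $m$ settles most cells.* Suppose $m\ge1$. Choose $i$ with $U_i=\sigma$, and use the corresponding $t_r$ of stage $m$. Then $t_r^2U_r\le\varepsilon$ for every $r$. Define
$$\Lambda(v)=\sum_{r=0}^k\Delta_{12(k+1)t_re_r}f(v).$$
On a line parallel to $e_r$, the function $f$ is convex with slopes in $[-U_r,U_r]$, so the integral of $\Delta_{te_r}f$ over that line is at most $2U_rt^2$. Consequently $\int_{[1,10]^{k+1}}\Lambda\le C\varepsilon$.

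The sets $\hat R=\{\lambda w:w\in R,\ 1\le\lambda\le2\}$, one for each cell $R$, are disjoint subsets of $[1,10]^{k+1}$ of volume at least $h^k$. So for all but $C2^{-m/2}N$ cells there is a point $v=\lambda w^\circ\in\hat R$, with $w^\circ\in R$, such that $\Lambda(v)\le2^{m/2}\varepsilon$.

Consider such a cell, and subtract from $f$ a supporting affine function at $v$. The remainder is convex, nonnegative, and at most $\Lambda(v)$ at the points $v\pm12(k+1)t_re_r$. It is therefore at most $\Lambda(v)$ on the box with center $v$ and half-sides $12t_r$. This box contains $\lambda(w\pm y)$ whenever $w\in R$ and $y$ is as in (5). By homogeneity,
$$\Delta_yf(w)\le\Delta_{\lambda y}f(\lambda w)\le2\Lambda(v)\le2^{m/2+1}\varepsilon .$$
Lemma 3 with $\rho=2^{-m}$ shows that, after stage $m$, all of $R$ is served within the updated tolerance. No later task in $R$ causes an addition.

Call the remaining cells *open*. If $m=0$, call every cell open. In either case there are at most $C2^{-m/2}N$ open cells.

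The coarse stages $n\ge m$ contain at most $C2^{-m}N$ tasks in total. A coarse stage $n<m$ adds at most $CN\min(2^{-n},2^{kn-m/2})$ vectors. Splitting the sum at $n=m/(2k+2)$ shows that the coarse stages together add at most $C2^{-m/(2k+2)}N$ vectors.

*The fine stages.* Identify $\theta$ with the task $(1,\theta)$, and let $B_\ell=[2-1/\ell,\,4+1/\ell]^k$. Stage $\ell$ consists of the tasks in $hP_\ell\cap B_\ell$. Put
$$v_\ell=C_1\,\ell\,\rho_\ell^{-k}\,2^{-\ell}h^k,$$
where $C_1$ is a large constant determined by Lemma 4.

Suppose $\theta\in B_{\ell+1}$ and $\operatorname{vol}Y(\theta)\ge v_\ell$. By Lemma 5(a), $Y(\theta)$ has radius at most $h$, so $\theta+\rho_\ell Y(\theta)\subset B_\ell$. By Lemma 4, this ellipsoid contains a task of stage $\ell$. Lemmas 3 and 5(a) then show that $\theta$ is served after stage $\ell$, within the updated tolerance.

Choose $L$ so that $v_L$ is below the bound of Lemma 5(b). Then all of $[2,4]^k$ is served at the end.

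It remains to count. A task $\theta$ of stage $\ell+1$ causes an addition only if $\operatorname{vol}Y(\theta)<v_\ell$. In that case, by Lemma 4, $\theta+8kY(\theta)$ contains at most $C\ell^{2k+1}$ tasks of the stage. By Lemma 5(c), the stage adds at most
$$C\ell^{2k+1}v_\ell/\varepsilon^k\le C\ell^{4k+2}2^{-\ell}N$$
vectors. Fine stage 1 has at most $CN$ tasks. Also, at most $C2^{\ell-m/2}N$ tasks of stage $\ell$ lie in open cells. The fine stages therefore add at most
$$CN\sum_{\ell\ge1}\min\big(2^{\ell-m/2},\ \ell^{4k+2}2^{-\ell}\big)\le C2^{-m/6}N$$
vectors, where we used $\min(A,A')\le A^{1/3}A'^{2/3}$. ∎

**Theorem 1 (restated).** *Some curriculum produces a relay library of width at most $C\varepsilon^{-(d-1)/2}$ that satisfies (4).*

*Proof.* Begin with the $2d$ tasks $\pm e_i$ and a tolerance $\eta_0$ to be chosen. Then run phases $k=1,\dots,d-1$. Before phase $k$, every task with at most $k$ nonzero coordinates is served at every pair within some $\eta\ge\eta_0$. We extend this to $k+1$ coordinates.

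Fix a set of $k+1$ coordinates and a sign for each. There are at most $3^d$ such choices, and we treat them in turn. Relabel the coordinates $0,\dots,k$, make the signs positive by reflection, and ignore the other coordinates.

For $z\in\{0\}\times\mathbb Z^k$, let *block $z$* consist of the positive multiples of the tasks $(2^{z_i}w_i)_i$ with $w\in\{1\}\times[2,4]^k$. The blocks cover all tasks with the chosen support and signs. At a pair $x$, passing to the variable $w$ and dividing values by $\max_i2^{z_i}U_i(x)$ gives a normalized instance with
$$\sigma_z(x)=\frac{\min_i2^{z_i}U_i(x)}{\max_i2^{z_i}U_i(x)} .$$
If the denominator vanishes, every stored vector serves these tasks exactly, and we put $\sigma_z(x)=0$.

If $\sigma_z(x)\le\eta$, then every $w\in B$ is already served at $x$ within $11\eta$. To see this, set to zero the coordinate of $w$ that attains the minimum. The resulting task is served within $\eta$ by some $\psi$. Restoring the coordinate changes $f(w)-\psi\cdot w$ by at most $10\sigma_z(x)\le10\eta Z_w$, and does not decrease $Z_w$.

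Only finitely many $z$ have $\sigma_z(x)>\eta$ for some $x$. For each of them, append the curriculum of Lemma 6 with parameter $11\eta$, written in the variables of block $z$. That curriculum does not depend on the instance, so it applies at all pairs at once. Afterwards, every block is served at every pair within $C\eta$.

Now fix $x$. Blocks with $\sigma_z(x)\le\eta$ add nothing at $x$. For each integer $j\ge0$, at most $(2j+3)^k$ blocks have $2^{-j-1}<\sigma_z(x)\le2^{-j}$. The number of additions at $x$ is thus at most
$$C\eta^{-k/2}\sum_{j\ge0}(2j+3)^k2^{-cj}\le C\eta^{-k/2}.$$

Each phase multiplies the tolerance by a constant. Choose $\eta_0=c\varepsilon$ so that the final tolerance, and each parameter $11\eta$, is at most $\varepsilon$. The width is at most $2d+\sum_{k<d}C\eta_0^{-k/2}\le C\varepsilon^{-(d-1)/2}$. Every task is served within $\varepsilon$ at every pair, so Lemma 1 gives (4). ∎

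### A.3 The lower bounds

All our examples have the same shape. A *question* is a state in which each action leads to an absorbing state, whose feature vector we call the *prize* of that action. A *gate* is a state in which each action leads to a possibly random question. Each gate has a predecessor state whose actions all lead to it. Features vanish outside absorbing states.

A value at a predecessor is therefore $H=\gamma^3/(1-\gamma)$ times the expected worth $\text{prize}\cdot w$. For $\gamma\ge1/2$ we have $H\ge1/(8(1-\gamma))$.

In the next two proofs, $k=d-1$ and tasks are $w=(1,\theta)$ with $\theta\in[0,1]^k$. The question $(i,\tau)$ has prizes $\pm(e_i-\tau e_0)$. Its right answer is worth $|\theta_i-\tau|$, and its wrong answer is worth the negative of this. We may assume $\varepsilon$ is small, since otherwise the bounds hold by decreasing $c$.

**Theorem 2 (restated).** *An $\varepsilon$-accurate or $(1-\varepsilon)$-competitive table can require width $c\varepsilon^{-(d-1)/2}$.*

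*Proof.* Let $1/h$ be an integer and $\delta=h^2/(4k)$. There is one gate $s$, with actions $a$ and $a'$. Both draw, uniformly, a coordinate $i\in\{1,\dots,k\}$ and one of the $1/h$ intervals of length $h$ that tile $[0,1]$. Action $a$ asks the question at the midpoint, with $\delta e_0$ added to both prizes. Action $a'$ asks the question at a uniformly random endpoint. Under optimal answers, the expected worth of $a'$ minus that of $a$ is
$$\frac hk\sum_{i=1}^k\operatorname{dist}(\theta_i,h\mathbb Z)-\delta .$$
This equals $-\delta$ at the grid points $\theta\in(h\mathbb Z)^k$. It is at least $\delta$ on the *walls*, where some $\theta_i\in h(\mathbb Z+\frac12)$.

Replace each prize $\xi$ by $(\xi+2\cdot\mathbf 1)/4\in[0,1]^d$, which divides these differences by four. Either criterion limits the loss on our tasks to $\varepsilon d/(1-\gamma)$. Choose $h$ of order $\sqrt\varepsilon$ with $\delta>32d\varepsilon$. Then $a$ must be greedy at every grid point and cannot be greedy on a wall.

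For each $\psi\in\Psi(s,a)$, the set of $\theta$ with $\psi\cdot w\ge\max_{\psi'\in\Psi(s,a')}\psi'\cdot w$ is convex. These sets cover the grid points and avoid the walls. A segment between two grid points crosses a wall, so each set contains at most one grid point. Hence $|\Psi(s,a)|\ge h^{-k}$. ∎

For Theorem 3 we use *tests*. A test consists of a task $w$, a distribution $\mu_w$ over questions, and a number $\alpha_w\in(0,1)$. Different tests share the same question states. Let $J_w(\pi)$ be the expected worth of the answer of $\pi$ to a question drawn from $\mu_w$, and let $J_w^*>0$ be its maximum over $\pi$.

Each test has its own gate. The action *enter* draws a question from $\mu_w$. Every other action *exits* to a question with a single prize, equal to $\alpha_w$ times the mean prize of the right answers under $\mu_w$. A policy *passes* the test if $J_w(\pi)\ge\alpha_wJ^*_w$. If no policy in a stationary library passes, GPI for $w$ exits, and earns exactly the fraction $\alpha_w$ of the optimal value at the predecessor.

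**Theorem 3(i) (restated).** *An $\varepsilon$-accurate stationary library can require $c\varepsilon^{-(d-1)}$ policies.*

*Proof.* Use the $2^{kL}$ tasks whose coordinates $\theta_i$ are odd multiples of $2^{-L-1}$. The test for $\theta$ uses the $kL$ questions $(i,\tau)$ in which $\tau$ is one of the first $L$ midpoints in the bisection of $[0,1]$ toward $\theta_i$. Give $(i,\tau)$ probability $1/(W|\theta_i-\tau|)$, where $W$ is the normalizing constant.

We claim that $W\le8k2^L$. List the midpoints on one side of $\theta_i$ as $\tau_1,\tau_2,\dots$, nearest first. Each $\tau_j$ is an odd multiple of $2^{-m_j}$, with $L\ge m_1>m_2>\cdots$. Hence $|\theta_i-\tau_1|\ge2^{-L-1}$ and
$$|\theta_i-\tau_{j+1}|\ge|\tau_j-\tau_{j+1}|\ge2^{-m_j}\ge2^{j-1-L}.$$
The reciprocal distances sum to at most $4\cdot2^L$ on each side, which proves the claim.

Each question contributes $1/W$ to $J_w$ if answered correctly and $-1/W$ otherwise, so $J_w^*=kL/W$. Take $\alpha_w=1-1/(2kL)$. A policy that passes must answer each question of the test correctly with probability greater than $1/2$.

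The bisections of two distinct tasks part at a common question, on which their right answers are opposite. So a stationary policy passes at most one test. A library with fewer than $2^{kL}$ policies leaves some test unpassed, and there GPI loses
$$\frac H{2W}\ge\frac1{128\,k\,2^L(1-\gamma)} .$$
Choose the largest $L$ with $128\,kd\,2^L\varepsilon<1$. This loss then violates $\varepsilon$-accuracy, and $2^{kL}\ge c\varepsilon^{-k}$. ∎

**Theorem 3(ii) (restated).** *For $\phi\ge0$, $d$ stationary policies attain the ratio $1/d$, and a ratio $\alpha>1/d$ can require $|\mathcal S|^\beta$ of them, with $\beta\to1$ as $\alpha\to1$.*

*Proof.* Number the coordinates $1,\dots,d$, and let $\pi_i$ be optimal for $e_i$. For $w\ge0$,
$$Q^*_w\le\sum_iw_iQ^*_{e_i}\le d\max_iQ^{\pi_i}_w .$$
With Lemma 1, this standard estimate proves the first claim.

For the second, fix $1/d<\alpha''<\alpha'<\alpha$ and $\lambda=1/(\alpha'-\alpha'')$. For a word $u$ of length at most $L$ over $\{1,\dots,d\}$, put
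$$\nu(u)=\sum_{m\le|u|}2^{L-m}e_{u_m}.$$
Each word $u$ of length less than $L$ is a question, in which action $i$ has prize $\lambda^{-\nu_i(u)}e_i$. Each word $q$ of length $L$ defines a test with task $w_i=\lambda^{\nu_i(q)}$, whose questions are the $L$ proper prefixes of $q$.

At the prefix $u=q_1\cdots q_{m-1}$, action $i$ is worth $\lambda^{\nu_i(q)-\nu_i(u)}$. The exponent is at least $2^{L-m}$ for $i=q_m$, and at most $2^{L-m}-1$ otherwise. So $q_m$ is the right answer, and any other answer earns at most a $1/\lambda$ fraction of its worth.

Draw each prefix with probability inversely proportional to the worth of its right answer, and set $\alpha_w=\alpha'$. Then
$$\frac{J_w(\pi)}{J^*_w}\le\frac1L\sum_{m=1}^L\pi(q_m\mid q_1\cdots q_{m-1})+\frac1\lambda .$$
A policy can pass only if the average on the right is at least $\alpha''$.

Fix $\pi$ and let $q$ be uniformly random. Given the preceding letters, the $m$th term of the sum lies in $[0,1]$ and has mean $1/d$. Its conditional moment generating function is therefore at most that of a Bernoulli$(1/d)$ variable. By Chernoff's bound, $\pi$ passes at most a fraction $e^{-LI}$ of the tests, where $I>0$ is the relative entropy of Bernoulli$(\alpha'')$ with respect to Bernoulli$(1/d)$.

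An $\alpha$-competitive library must contain a passing policy for every test, so it has at least $e^{LI}$ policies. Since $|\mathcal S|\le Cd^L$, this exceeds $|\mathcal S|^\beta$ for any fixed $\beta<I/\ln d$ and all large $L$. Finally, $I\to\ln d$ as $\alpha''\to1$. ∎
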